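# One Random Phase per Client: Near-Optimal Strongly Convex Federated Learning with Short Periodic Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous personalized federated learning, client $k$ contacts the server with its own period $\pi_k$, and the personalized models are fitted around a global model. We study how accurately such clients can learn that model when their losses are $\mu$-strongly convex, possibly nonsmooth, and their local proximal problems are solved exactly. We present a *staggered* method (StagPFL) whose only randomness is one phase per client, drawn once. After time $T$, and apart from an exponentially decaying term, its mean squared distance to the optimum is

$$O\Big(\frac{Q\log^2M+\varrho+B}{\mu^2T^2}\sum_{k=1}^Mp_k^2\pi_k^2\chi_k^2\Big).$$

Here $p_k$ is the client's weight, $\chi_k$ bounds its subgradient at the optimum, $Q$ counts the distinct periods, $\varrho$ is the mean number of simultaneous sessions, and $B$ measures missed sessions. The bound contains neither a dimension nor a smoothness constant. In high dimension, and under two balance conditions on the $\chi_k$, no randomized algorithm with the same numbers of sessions improves it by more than a factor of order $Q\log^2M+\varrho+B$, on any schedule. For equal clients with short sessions and no misses, it beats the worst-case error of every algorithm with deterministic phases by a factor of order $M/\log^2M$.

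**Keywords:** Personalized federated learning; Asynchronous optimization; Communication complexity

## 1. Introduction

Personalized federated learning (PFL) trains a model for each client with the help of a shared global model. Clients differ in data size and communication cost, so it is natural to let them communicate at different frequencies. The AsyPFL method of Ma et al. (2022) does this. Each client follows its own period, and an elastic term ties its personalized model to the global one. Their error bound grows with $\sum_kp_k\pi_k^2\chi^2$, where $\chi$ measures the discrepancy between client gradients, and they choose the periods by optimizing that bound.

An upper bound for one method does not determine what infrequent communication must cost. Suppose that $M$ equally weighted clients have nonsmooth, strongly convex losses and communicate $N$ times each. On a deterministic periodic schedule, the best worst-case squared error has order $1/N^2$, however many clients there are. If the server may summon a freshly sampled client at every step, the order becomes $1/(MN^2)$, up to logarithms (Woodworth and Srebro (2016)).

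Periodic clients cannot be summoned. Their phases can be randomized, but after one period the iterates depend on every phase, and the next client is no longer an independent sample. Analyses that recover the factor $1/M$ for a fixed random order use smoothness and pay a condition number (Mishchenko et al. (2020)).

We show that one random phase per client recovers this factor, up to logarithms, without smoothness. Our contributions are as follows.

First, we construct StagPFL for strongly convex losses. A client keeps no state. In each session it downloads an anchor, minimizes its loss plus an elastic term centred at the anchor, and uploads the minimizer. The server combines the uploads by orthogonal reflections. The method allows client-specific periods, overlapping sessions, and a bounded backlog of adversarially missed sessions.

Second, we identify $\sum_kp_k^2\pi_k^2\chi_k^2$ as the quantity that governs the distance to the optimum. For equal weights and discrepancies it is $M$ times smaller than $\sum_kp_k\pi_k^2\chi^2$. We prove an upper bound and, in high dimension under two balance conditions, a lower bound for all schedules. Once the initial error has decayed, they match up to logarithms if the periods are powers of two and the overlap and backlog are polylogarithmic. We also prove that the gain disappears if the phases are deterministic or if a session lasts a whole period.

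Finally, we derive a choice of periods for a given communication budget. Under the same conditions it is near-optimal among all algorithms. We then transfer the upper bound to personalized models and to statistical estimation.

## 2. Related Work

**Personalized Federated Learning** We use the bi-level objective of Ma et al. (2022). It combines the structure of Ditto (Li et al. (2021)) with the diagonal Fisher penalty of Kirkpatrick et al. (2017). Only its outer level requires communication.

**Asynchronous Optimization** Arjevani and Shamir (2015) prove lower bounds on synchronous rounds, and Lan et al. (2020) attain the optimal dependence on accuracy for nonsmooth losses. The closest work on unequal periods is Zhang and Jaillet (2025). Their deterministic primal-dual method has rate $1/T^2$ under strong convexity and depends on weighted averages of the periods. Corollary 1 below shows that deterministic phases cannot give a further speedup in $M$. Time complexities for smooth problems with stochastic gradients form a separate line of work; see Tyurin (2026).

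**Random and Cyclic Participation** Woodworth and Srebro (2016) establish the gap between deterministic and randomized access to a finite sum. Their randomized upper bound draws fresh indices throughout training, as does the nonuniform sampling method of Chambolle et al. (2018). Our lower bound adapts their hidden-chain technique to unequal budgets and to error measured by distance. Fixed orders and periodic participation have been studied for smooth losses by Mishchenko et al. (2020), Cho et al. (2023), Crawshaw and Liu (2024), and Medyakov et al. (2025). Lu et al. (2022) relate the quality of an order to prefix sums of gradients. We know of no earlier periodic method with the randomized rate for nonsmooth losses.

**Splitting and Prefix Sums** Our client step is the reflected proximal map of Lions and Mercier (1979), which FedSplit also uses (Pathak and Wainwright (2020)). Splitting methods for many operators include Combettes and Eckstein (2018), Malitsky and Tam (2023), and Bredies et al. (2024). Baran and Lahlou (2014) connect local maps through a norm-preserving linear system. Dyadic representations of prefix sums with logarithmic loss are standard in private counting (Dwork et al. (2010); Xiao et al. (2010)). Our contribution is to build the norm-preserving system from such a representation of the communication schedule.

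## 3. Staggered Personalized Federated Learning (StagPFL)

### 3.1. StagPFL: Preliminaries and Problem Formulation

**Notations** There are $M\ge2$ clients with weights $p_k>0$ that sum to one. Norms are Euclidean for vectors and Frobenius for matrices, unless stated otherwise. We write $\{s\}$ for the fractional part of $s$ and put $J=\lceil\log_2M\rceil$.

The global and personalized models are $\omega^*$ and $\beta_k(\omega^*)$, where

$$\omega^*=\arg\min_{\omega\in\mathbb R^d}\sum_kp_kF_k(\omega),\qquad
\beta_k(\omega)=\arg\min_\beta F_k(\beta)+\frac\lambda2(\beta-\omega)^TD_k(\omega)(\beta-\omega).\tag{1}$$

Here $\lambda\ge0$ and $D_k(\omega)$ is positive semidefinite, for example a diagonal Fisher matrix.

Client $k$ has a period $\pi_k>0$, a phase $\phi_k\in[0,1)$, and a session length $0<\Delta_k\le\pi_k$. Its sessions open at times $(r+\phi_k)\pi_k$, for $r=0,1,\dots$, and close $\Delta_k$ later. It downloads at the opening. If its upload has not arrived by the closing, the session is *missed*. The server knows these times. Simultaneous events are processed in any order that respects each client's own sequence.

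The schedule of AsyPFL is the case $\phi_k=0$ and $\Delta_k=\pi_k$, with our $\pi_k$ standing for its $\pi_kE$.

**Assumption 1** *(Strong convexity) Each $F_k:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed, and $\mu$-strongly convex, with $\mu>0$ known.*

**Assumption 2** *(Bounded backlog) Let $b_k$ count the sessions that client $k$ has missed since its last successful one. There is a known $B\ge0$ such that $\sum_kb_k^2\le B$ after every event.*

**Assumption 3** *(Random phases) The phases are independent and uniform on $[0,1)$. The losses and the initial model do not depend on them.*

**Assumption 4** *(Discrepancy at the optimum) There are $g_k^*\in\partial F_k(\omega^*)$ with $\sum_kp_kg_k^*=0$ and $\|g_k^*\|\le\chi_k$.*

Subject to Assumption 2, misses may depend on the data, the phases, and the iterates. Assumption 4 concerns a single point, and Algorithm 1 does not use the $\chi_k$.

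Let $Q$ be the number of distinct periods, and define

$$\varrho=\sum_k\frac{\Delta_k}{\pi_k},\qquad
\Xi=QJ^2+\varrho+B,\qquad
\tau=\sum_kp_k\pi_k+\Big(B\sum_kp_k^2\pi_k^2\Big)^{1/2}.$$

### 3.2. StagPFL: Algorithm

Even at the optimum, each session of client $k$ pushes the model by a multiple of $p_k\pi_kg_k^*$. These pushes cancel over time. We express their running sum as $P^TU$, where $U$ is a fixed unknown matrix and $P$ is a moving unit vector that the server can compute. Random phases make $U$ small. The server then moves its state together with $P$ by reflections that leave $U$ unchanged.

Training proceeds in stages. Consider a stage of length $H$. We measure time and phases from its start, and ignore sessions opened earlier.

**Counters** Let $o_k$ be the number of sessions of client $k$ opened in this stage. Let $c_k$ be the value of $o_k$ at its last successful upload, initially zero. Put $w_k=o_k-c_k$ while a session of client $k$ is open, and $w_k=0$ otherwise.

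**Overlap** Give client $k$ the arc

$$A_k=[\phi_k-2^{-J},\ \phi_k+\Delta_k/\pi_k+2^{-J}]\subseteq\mathbb R/\mathbb Z.$$

For each distinct period $q$, let $K_q$ be the largest number of arcs with $\pi_k=q$ that share a point. Put $K=2\sum_qK_q+2B$. This number does not depend on the start of the stage.

**Frame** Let $I$ range over the half-open dyadic subintervals of $[0,1)$ with lengths $1,1/2,\dots,2^{1-J}$. The Haar function $\psi_I$ equals $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. At time $t$, define

$$\Lambda_I(s)=\frac1{|I|}\int_0^s\psi_I,\qquad
\ell_k=\frac t{\pi_k}+\sum_I\psi_I(\phi_k)\Lambda_I(\{t/\pi_k\}),\qquad
r_k=c_k+\frac{w_k}2-\ell_k.$$

The *frame* is the vector with coordinates

$$P_{\rm clock}=\frac t{2H},\qquad
P_{q,I}=\frac{\Lambda_I(\{t/q\})}{\sqrt{QJ}},\qquad
P_{{\rm res},k}=\frac{r_k}{3\sqrt K},\qquad
P_k=\frac{w_k}{2\sqrt K},\tag{2}$$

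together with a coordinate $P_{\rm slack}\ge0$ that makes $\|P\|=1$. Lemma 1 shows that this is possible. The server stores a matrix $W$ with one row in $\mathbb R^d$ for each coordinate. The row corresponding to $P_k$ is $W_k$.

---

**Algorithm 1** One stage of StagPFL, with input $\omega^0$, length $H$, and $\eta=16/(\mu H)$.

**Server executes:**

1. Set all counters to zero. Let $P$ be the frame at time $0$, and set $W=P(\omega^0)^T$.
2. Process the events in $[0,H]$ in order.
   - *A session of client $k$ opens.* Increase $o_k$ by one, set $w_k=o_k-c_k$, and call Move. Send $y=2\sqrt K\,W_k/w_k$ and $\gamma=2K\eta p_k\pi_k/w_k$.
   - *It closes with an upload $\beta$.* Record $\beta$ with weight $w_kp_k\pi_k$. Set $W_k\leftarrow W_k-w_k\beta/\sqrt K$ and $P_k\leftarrow-P_k$. Then set $c_k\leftarrow o_k$ and $w_k\leftarrow0$, and call Move.
   - *It closes without an upload.* Set $w_k\leftarrow0$ and call Move.
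3. Return the weighted mean $\omega^+$ of the recorded uploads.

**Move:** Compute the current frame $P'$ from Equation (2), and let $v=P'-P$. If $v\ne0$, set $W\leftarrow W-2vv^TW/\|v\|^2$. Set $P\leftarrow P'$.

**ClientUpdate$(k,y,\gamma)$:** Upload $\beta=\arg\min_xF_k(x)+\|x-y\|^2/(2\gamma)$.

---

For a total time $T$, StagPFL runs $n=\lfloor T/(8\tau)\rfloor$ consecutive stages with lengths

$$H_i=4\tau+2^{i-n-2}T,\qquad i=1,\dots,n.\tag{3}$$

These lengths sum to less than $T$. Each stage starts from the preceding output, and the final output is $\hat\omega$. If $n=0$, then $\hat\omega=\omega^0$. The phases are never redrawn.

The server stores $O(QM)$ vectors. A frame has $O(QJ+K)$ nonzero coordinates, so a reflection costs $O((QJ+K)d)$ operations.

### 3.3. StagPFL: Theoretical Analysis

We first bound the error for arbitrary phases and for random phases. We then give the lower bounds and the choice of periods. Proofs are in the supplemental material.

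Fix any point $\omega$ and subgradients $g_k\in\partial F_k(\omega)$. Write

$$\bar g=\sum_kp_kg_k,\qquad z_k=p_k\pi_kg_k,\qquad V=\sum_k\|z_k\|^2.$$

**Theorem 1** *Under Assumptions 1 and 2, for any phases, a stage of length $H\ge4\tau$ satisfies*

$$\|\omega^+-\omega\|\le\frac14\|\omega^0-\omega\|+\frac{8\|\bar g\|}\mu+\frac4{\mu H}\sqrt{QJ\,Y+10KV},\tag{4}$$

*where*

$$Y=\sum_q\sum_I\Big\|\sum_{k:\pi_k=q}\psi_I(\phi_k)z_k\Big\|^2.$$

Theorem 1 holds for every realization, and $Y$ involves subgradients at one fixed point only. Dependence of the iterates on the phases therefore causes no difficulty when we take expectations.

**Theorem 2** *Under Assumptions 1–3, for any $\omega$ and $g_k$ that do not depend on the phases,*

$$\big(\mathbb E\|\hat\omega-\omega\|^2\big)^{1/2}\le4^{-n}\|\omega^0-\omega\|+\frac{11\|\bar g\|}\mu+\frac{352\sqrt{\Xi V}}{\mu T}.\tag{5}$$

*In particular, if Assumption 4 also holds, then*

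$$\big(\mathbb E\|\hat\omega-\omega^*\|^2\big)^{1/2}\le4^{-\lfloor T/(8\tau)\rfloor}\|\omega^0-\omega^*\|+\frac{352}{\mu T}\Big(\Xi\sum_kp_k^2\pi_k^2\chi_k^2\Big)^{1/2}.\tag{6}$$

Without misses, the initial error decays on the scale of the weighted mean period. Table 1 compares the remaining term with earlier rates.

**Table 1:** Mean squared distance for equal clients with $N$ sessions each, on average. Constants, logarithms, and initial-error terms are omitted. The symbol $\chi$ denotes each work's own gradient or discrepancy bound, and $\kappa$ is the condition number. The second row uses only one gradient per session. The third also bounds objective error.

| Work | Schedule | Smoothness needed | Error |
|---|---|---|---|
| Lan et al. (2020); Zhang and Jaillet (2025) | Periodic, deterministic | No | $\chi^2/(\mu^2N^2)$ |
| Mishchenko et al. (2020) | Periodic, one shuffle | Yes | $\kappa\chi^2/(\mu^2MN^2)$ |
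| Woodworth and Srebro (2016) | Fresh random indices | No | $\chi^2/(\mu^2MN^2)$ |
| StagPFL, with $\varrho+B=O(\log^2M)$ | Periodic, random phases | No | $\chi^2/(\mu^2MN^2)$ |

For the lower bounds we allow a much larger class of algorithms. A *query* to client $k$ specifies $y$ and $\gamma\ge0$. It returns the proximal point of $\gamma F_k$ at $y$, which for $\gamma=0$ means the projection onto the domain. It also returns all local information about $F_k$ at that point, including its value, subgradients, and any higher derivatives.

A *general algorithm* is a randomized procedure with a fixed finite bound on its total number of queries. It chooses clients adaptively, and one session may contain any number of adaptive queries to one client. Overlapping sessions are covered by ordering them by their opening times. Local work between sessions is covered by attaching it to a session of the same client.

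**Theorem 3** *Let $\chi_k>0$, let $N_k\ge1$ be integers, and put*

$$s_k=p_k\chi_k,\qquad\mathcal E=\frac1\mu\Big(\sum_k\frac{s_k^2}{N_k^2}\Big)^{1/2}.$$

*Assume that*

$$\max_ks_k\le\frac12\sum_ks_k,\qquad\mu\mathcal E\le\min_k\chi_k.\tag{7}$$

*Let $d$ be sufficiently large in terms of these parameters and the query bound. For every general algorithm there are losses satisfying Assumptions 1 and 4, with $\|\omega^*\|\le\mathcal E/8$, such that with probability at least $1/2$,*

$$\|\hat\omega-\omega^*\|^2\ge\frac1{512\mu^2}\sum_{k\in\mathcal S}\frac{s_k^2}{N_k^2}.$$

*Here $\mathcal S$ is the set of clients that had at most $N_k$ sessions.*

The actual norms $p_k\|g_k^*\|$ always satisfy the first condition in Equation (7), because the vectors sum to zero. The second condition is needed up to a constant, because client $k$'s own minimizer is within $\chi_k/\mu$ of $\omega^*$. It holds automatically when the $\chi_k$ are equal.

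Given session budgets $N_k$, take $\pi_k=T2^{-\lfloor\log_2N_k\rfloor}$. Then $Q\le2+\log_2(N_{\max}/N_{\min})$, and the last term of Equation (6) is at most $704\sqrt\Xi\,\mathcal E$. Theorems 2 and 3 therefore determine the optimal mean squared error within a factor $O(\Xi)$, once the initial error has decayed.

The next result shows that both changes to the schedule of AsyPFL are necessary.

**Corollary 1** *Let $M$ be even, with $p_k=1/M$, $\chi_k=\chi>0$, and $\pi_k=\pi$. In sufficiently high dimension, every general algorithm following the periodic schedule until time $T$ has worst-case mean squared error at least $2^{-11}\chi^2/(\mu N)^2$ in each of these cases:*

*(i) the phases are deterministic and $N=\lceil T/\pi\rceil$;*

*(ii) the phases have any distribution, each upload arrives time $\Delta$ after its download, and $N=\lceil T/\Delta\rceil$.*

Now suppose that a session of client $k$ costs $C_k>0$ and that the total budget is $C$. With $s_k=p_k\chi_k>0$, define

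$$Z=\sum_k(C_ks_k)^{2/3},\qquad N_k^*=\frac CZ\Big(\frac{s_k^2}{C_k}\Big)^{1/3},\qquad\mathcal E^*=\frac{Z^{3/2}}{\mu C}.$$

**Theorem 4** *Suppose that $N_k^*\ge1$ for all $k$.*

*(i) Take $\pi_k=T2^{-\lfloor\log_2N_k^*\rfloor}$, and suppose that $\Delta_k\le\pi_k$ and Assumptions 1–4 hold. Then StagPFL costs at most $C$, and its root mean squared error is at most $4^{-n}\|\omega^0-\omega^*\|+704\sqrt\Xi\,\mathcal E^*$.*

*(ii) Suppose that Equation (7) holds with $\mathcal E^*$ in place of $\mathcal E$. In sufficiently high dimension, every general algorithm whose cost never exceeds $C$ has mean squared error at least $2^{-13}(\mathcal E^*)^2$ on some instance satisfying Assumptions 1 and 4 with $\|\omega^*\|\le\mathcal E^*$.*

Up to rounding, the rule is

$$\pi_k\ \propto\ \Big(\frac{C_k}{p_k^2\chi_k^2}\Big)^{1/3}.$$

Ma et al. (2022) also obtain a cube-root rule, for a wall-clock cost and with the first power of $p_k$. The weight is squared here because, under independent phases, the contributions of different clients add in mean square.

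## 4. Consequences and Discussion

### 4.1. Personalized Models

After one further download, each client computes $\beta_k(\hat\omega)$ locally.

**Corollary 2** *Let Assumptions 1 and 4 hold. Suppose that, in operator norm, $D_k$ is bounded by $\bar D$ and is $L_D$-Lipschitz. Then*

$$\|\beta_k(\hat\omega)-\beta_k(\omega^*)\|\le\frac\lambda\mu\Big(\bar D+\frac{L_D\chi_k}\mu\Big)\|\hat\omega-\omega^*\|.$$

Every personalized model thus inherits the rate in Equation (6), including those of the least frequent clients.

### 4.2. Statistical Accuracy

Suppose that each $F_k$ averages $m$ real-valued, $\mu$-strongly convex sample losses, and that all samples are independent. Let $\omega^\circ$ be the population optimum. Assume that chosen sample subgradients at $\omega^\circ$ have mean $g_k^\circ$ and variance at most $\sigma^2$ on client $k$, where $\sum_kg_k^\circ=0$ and $\|g_k^\circ\|\le\chi$.

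**Corollary 3** *Under Assumption 3, with equal weights, a common period $\pi$, no misses, a deterministic $\omega^0$, and $N=T/\pi$,*

$$\mathbb E\|\hat\omega-\omega^\circ\|^2=O\Big(2^{-N/2}\|\omega^0-\omega^\circ\|^2+\frac{\sigma^2}{\mu^2Mm}+\frac{(J^2+\varrho)(\chi^2+\sigma^2/m)}{\mu^2MN^2}\Big).$$

The middle term is the usual bound for pooled data. If $\varrho\le J^2$, the last term falls below it after $O((1+\chi\sqrt m/\sigma)\log M)$ sessions per client. This number grows only logarithmically with $M$, although the target error falls as $1/M$.

### 4.3. Robustness and Limitations

The proofs of Theorems 1 and 2 use only resolvents and strong monotonicity. They therefore apply to maximal strongly monotone operators, including those of strongly convex-concave games. Inexact local solutions are also allowed. If a stage has $u$ uploads, each within distance $\varepsilon$ of the exact one, Equation (4) gains an additive term $(1+u/4)\varepsilon$.

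Our guarantees concern distance to the optimum. For nonsmooth losses they do not give the same rate for objective error. For smooth losses with a fixed condition number, linearly convergent methods are eventually faster. We have not proved that $\Xi$ is the best possible factor. For example, with equal clients, Corollary 1 forces a term of order $\varrho^2/M$ where our upper bound has $\varrho$. The constants are not optimized, and we report no experiments.

## 5. Conclusion

For strongly convex losses with local proximal solves, short periodic sessions with one random phase per client give nearly the accuracy of the best adaptive schedule. With dyadic periods, few misses, and the balance conditions in Equation (7), the optimal high-dimensional squared error is $\sum_kp_k^2\pi_k^2\chi_k^2/(\mu T)^2$, up to logarithms and a decaying initial error. Whether the same holds for many unrelated periods remains open.

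## Supplemental Material

### A. The Frame

We identify matrix rows with vectors in $\mathbb R^d$. For a fixed stage, define $U$ by $U_{\rm slack}=0$ and

$$U_{\rm clock}=2H\bar g,\qquad
U_{q,I}=\sqrt{QJ}\sum_{k:\pi_k=q}\psi_I(\phi_k)z_k,\qquad
U_{{\rm res},k}=3\sqrt Kz_k,\qquad
U_k=-\sqrt Kz_k.$$

Then

$$\|U\|^2=4H^2\|\bar g\|^2+QJ\,Y+10KV.\tag{8}$$

**Lemma 1** *The squares of the coordinates in Equation (2) sum to at most one. Every frame satisfies*

$$P^TU=\sum_kc_kz_k.\tag{9}$$

**Proof** Let $I_j$ be the dyadic interval of length $2^{-j}$ containing $\phi_k$. For $s\in[0,1)$,

$$2^j\psi_{I_j}(\phi_k)\psi_{I_j}(s)=2^{j+1}\mathbf 1_{I_{j+1}}(s)-2^j\mathbf 1_{I_j}(s).$$

Summing over $0\le j<J$ and integrating gives

$$\ell_k=\lfloor t/\pi_k\rfloor+2^J\,\big|[0,\{t/\pi_k\}]\cap I_J\big|.$$

Both $\ell_k$ and $o_k$ lie between $\lfloor t/\pi_k\rfloor$ and $\lfloor t/\pi_k\rfloor+1$. They agree when $|\{t/\pi_k\}-\phi_k|>2^{-J}$. Let $\alpha_k$ be the indicator that $t/\pi_k$ belongs to $A_k$ modulo one. Then $|o_k-\ell_k|\le\alpha_k$, and $\alpha_k=1$ whenever a session of client $k$ is open.

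Count in $b_k$ only sessions of this stage, which can only decrease it. If no session of client $k$ is open, then $w_k=0$ and $r_k=o_k-\ell_k-b_k$. If one is open, then $w_k=b_k+1$ and $r_k=o_k-\ell_k-(b_k+1)/2$. In both cases,

$$w_k\le b_k+\alpha_k,\qquad|r_k|\le\tfrac32(b_k+\alpha_k).$$

Also, $\sum_k(b_k+\alpha_k)^2\le2B+2\sum_qK_q=K$. Each of the last two groups in Equation (2) therefore has squared norm at most $1/4$.

The clock contributes at most $1/4$. Each $\Lambda_I$ takes values in $[0,1/2]$ and vanishes outside $I$. At most $QJ$ of the coordinates $P_{q,I}$ are nonzero, so they also contribute at most $1/4$. This proves the first claim.

Finally, $t\bar g=\sum_k(t/\pi_k)z_k$, and hence

$$P^TU=\sum_k\Big(\ell_k+r_k-\frac{w_k}2\Big)z_k=\sum_kc_kz_k.\qquad\blacksquare$$

### B. Proof of Theorem 1

An upload negates $P_k=w_k/(2\sqrt K)$. This preserves $\|P\|$ and increases $P^TU$ by $w_kz_k$. It also increases $c_k$ by $w_k$. Consequently, whenever Move is called, both the stored vector $P$ and the new frame $P'$ are unit vectors satisfying Equation (9) with the same counters $c_k$.

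We track the matrix

$$X=W-P\omega^T+\eta U.$$

Initially, $\|X\|\le\|\omega^0-\omega\|+\eta\|U\|$.

**Moves preserve $\|X\|$.** Suppose that $v=P'-P\ne0$, and let $R=\mathrm{Id}-2vv^T/\|v\|^2$. Since $P$ and $P'$ are unit vectors, $v^TP=-\|v\|^2/2$, so $RP=P'$. Equation (9) gives $v^TU=0$, so $RU=U$. The move thus replaces $X$ by $RX$, which has the same norm.

**Uploads decrease $\|X\|$.** Between a download by client $k$ and the processing of its upload, $w_k$ is constant. Every intervening move has $v_k=0$ and leaves $W_k$ unchanged.

The client's optimality condition is $y=\beta+\gamma g$ for some $g\in\partial F_k(\beta)$. By the choice of $\gamma$, just before the upload is processed,

$$X_k=\frac{w_k}{2\sqrt K}(y-\omega-\gamma g_k)=\frac{w_k}{2\sqrt K}\big[\gamma(g-g_k)+(\beta-\omega)\big].$$

The upload subtracts $w_k(\beta-\omega)/\sqrt K$ from this row, which becomes

$$\frac{w_k}{2\sqrt K}\big[\gamma(g-g_k)-(\beta-\omega)\big].$$

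No other row changes. By strong monotonicity of $\partial F_k$, the decrease in $\|X\|^2$ is

$$\frac{w_k^2\gamma}K\langle g-g_k,\beta-\omega\rangle\ge2\eta\mu\,w_kp_k\pi_k\|\beta-\omega\|^2.\tag{10}$$

**Averaging.** The recorded weights sum to $A=\sum_kp_k\pi_kc_k$, evaluated at time $H$. At least $H/\pi_k-2$ sessions of client $k$ have opened and closed in the stage, so $c_k\ge H/\pi_k-2-b_k$. By the Cauchy–Schwarz inequality,

$$A\ge H-2\sum_kp_k\pi_k-\Big(B\sum_kp_k^2\pi_k^2\Big)^{1/2}\ge H-2\tau\ge H/2.$$

Sum Equation (10) and apply Jensen's inequality to obtain

$$2\eta\mu A\|\omega^+-\omega\|^2\le\big(\|\omega^0-\omega\|+\eta\|U\|\big)^2.$$

Since $2\eta\mu A\ge16$, taking square roots and using Equation (8) proves Equation (4). $\blacksquare$

For the inexact version in Section 4.3, note that $w_k\le\sqrt K$. An upload error of size $\varepsilon$ therefore changes $X$ by at most $\varepsilon$ in norm. Let $S$ be the accumulated right side of Equation (10), evaluated at the exact proximal points. Then $(\|X\|^2+S)^{1/2}$ increases by at most $\varepsilon$ per upload. The recorded mean is within $\varepsilon$ of the mean of those exact points. Together these give the term $(1+u/4)\varepsilon$.

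### C. Proof of Theorem 2

The stages start at deterministic times, so the shifted phases in any one stage are independent and uniform. Each $\psi_I(\phi_k)$ has mean zero, and $\sum_I\psi_I(\phi_k)^2=J$. The cross terms in $Y$ vanish in expectation, giving $\mathbb EY=JV$.

To bound $K$, fix a period $q$. The largest overlap is attained at the left endpoint of an arc. Let $O_j$ count the other arcs of this class that contain the left endpoint of $A_j$. Conditional on $\phi_j$, it is a sum of independent Bernoulli variables with total mean at most

$$L_q=\sum_{k:\pi_k=q}\big(\Delta_k/\pi_k+2^{1-J}\big).$$

Thus $\mathbb Ee^{O_j}\le e^{(e-1)L_q}$. Jensen's inequality gives

$$\mathbb EK_q\le1+\ln\sum_j\mathbb Ee^{O_j}\le1+\ln M+2L_q.$$

Since $\sum_qL_q\le\varrho+2$ and $1+\ln M\le2J$, we have $\sum_q\mathbb EK_q\le6QJ+2\varrho$. Therefore

$$\mathbb E[QJ\,Y+10KV]\le(QJ^2+120QJ+40\varrho+20B)V\le121\,\Xi V.$$

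Let $e_i$ be the root mean squared distance to $\omega$ after stage $i$. Theorem 1 holds even when its input depends on the phases. Minkowski's inequality therefore gives

$$e_i\le\frac14e_{i-1}+\frac{8\|\bar g\|}\mu+\frac{44\sqrt{\Xi V}}{\mu H_i}.$$

By Equation (3), $H_{n-j}\ge2^{-j-2}T$. Unrolling the recursion and using $\sum_{j\ge0}4^{-j}=4/3$ and $\sum_{j\ge0}4^{-j}2^{j+2}=8$ proves Equation (5). Taking $\omega=\omega^*$ and $g_k=g_k^*$ proves Equation (6). $\blacksquare$

### D. Proof of Theorem 3

**The losses.** Put

$$S=\sum_ks_k,\qquad n_k=4N_k,\qquad a_k=\frac{s_k}{2\mu n_k^{3/2}},\qquad\delta_k=\frac{a_k}{2n_k},\qquad d_0=\sum_kn_k.$$

Choose a uniformly random orthonormal family $u_{k,j}\in\mathbb R^d$, with $1\le j\le n_k$. Write $x_{k,j}=\langle x,u_{k,j}\rangle$. Chain $k$ consists of the links

$$L_{k,1}(x)=\mu n_ka_k(a_k-x_{k,1})_+,\qquad
L_{k,j}(x)=\mu n_ka_k(x_{k,j-1}-x_{k,j}-\delta_k)_+\quad(j\ge2).$$

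Client $k$ holds its odd links, and the other clients share its even links. On the ball $\|x\|\le\mathcal E$, set

$$F_k(x)=\frac\mu2\|x\|^2+\frac1{p_k}\Big[\sum_{j\text{ odd}}L_{k,j}(x)+\sum_{i\ne k}\frac{s_k}{S-s_i}\sum_{j\text{ even}}L_{i,j}(x)\Big].\tag{11}$$

Set $F_k=+\infty$ outside this ball. Inside it, $\sum_kp_kF_k=\frac\mu2\|x\|^2+\sum_{k,j}L_{k,j}$.

**The optimum.** Let $x^*$ lie in the span of the family, with $x^*_{k,j}=a_k-(j-1)\delta_k$. Then

$$\|x^*\|^2\le\sum_kn_ka_k^2=\mathcal E^2/64.$$

Every link is at its kink at $x^*$. The multipliers $\nu_{k,j}=\mu\sum_{i\ge j}x^*_{k,i}$ belong to $[0,\mu n_ka_k]$. They satisfy $\mu x^*_{k,j}-\nu_{k,j}+\nu_{k,j+1}=0$, with $\nu_{k,n_k+1}=0$. Hence $\omega^*=x^*$.

The odd links of chain $k$ use disjoint coordinates, and so do its even links. Each of these two sums has Lipschitz constant at most $\mu n_k^{3/2}a_k=s_k/2$. Different chains are orthogonal. By Equation (7), the squared Lipschitz constant of the bracket in Equation (11) is at most

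$$\frac{s_k^2}4+\sum_{i\ne k}\frac{s_k^2s_i^2}{4(S-s_i)^2}\le\frac{s_k^2}4+s_k^2\frac{\sum_is_i^2}{S^2}\le\frac34s_k^2.$$

Since $\omega^*$ is interior to the ball, every subgradient of $F_k$ there has norm at most $\mu\mathcal E/8+\sqrt3\chi_k/2\le\chi_k$. The subdifferential sum rule now gives Assumption 4.

**A simulated run.** Let $t_i$ count the sessions of client $i$ begun so far. During a session of client $k$, answer its queries using a truncated version of Equation (11). Retain the odd links of chain $k$ with $j\le2t_k-1$. For each $i\ne k$, retain the even links of chain $i$ with $j\le2t_i$.

Call $u_{k,j}$ *exposed* for $j\le2t_k-1$, and call $u_{i,j}$ exposed for $i\ne k$ and $j\le2t_i$. The exposed set only grows. All answers depend only on exposed vectors and the algorithm's randomness. Every omitted link of the queried loss involves two unexposed vectors.

Let $\mathcal G$ be the event that every returned point $x$ satisfies $|\langle x,u_{i,j}\rangle|<\delta_i/2$ for all vectors unexposed at that time. Require the same of the final output projected onto the ball.

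Conditional on the exposed vectors and the algorithm's randomness, each unexposed vector is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. Its inner product with any of these points has second moment at most $\mathcal E^2/(d-d_0)$. If there are at most $n_0$ queries, Markov's inequality and a union bound give

$$\Pr(\mathcal G^c)\le\frac{4(n_0+1)d_0\mathcal E^2}{(d-d_0)\min_i\delta_i^2}\le\frac12$$

for sufficiently large $d$.

On $\mathcal G$, each omitted link vanishes in a neighbourhood of the returned point. The links are nonnegative everywhere. The returned point is therefore also the proximal point of the full loss, and its local information is correct. By induction, the simulated and true runs coincide on $\mathcal G$.

**The error.** Projection onto the ball does not increase the distance to $\omega^*$. If $k\in\mathcal S$, the $n_k/2$ vectors $u_{k,j}$ with $j>2N_k$ remain unexposed. On $\mathcal G$, the projected output has error at least

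$$a_k-(n_k-1)\delta_k-\delta_k/2\ge a_k/2$$

along each of them. Chain $k$ thus contributes at least

$$\frac{n_ka_k^2}8=\frac{s_k^2}{512\mu^2N_k^2}$$

to the squared error. Averaging over the orthonormal family yields a fixed instance for which the claimed bound holds with probability at least $1/2$. $\blacksquare$

### E. Proof of Theorem 4

The definitions give

$$\sum_kC_kN_k^*=C,\qquad\frac{s_k^2}{\mu^2(N_k^*)^2}=(\mathcal E^*)^2\,\frac{C_kN_k^*}C.\tag{12}$$

For (i), client $k$ has $T/\pi_k\le N_k^*$ openings in $[0,T)$, and $\pi_k/T\le2/N_k^*$. Equations (6) and (12) give the claim.

For (ii), apply Theorem 3 with $N_k=\lfloor2N_k^*\rfloor$. Since $N_k\ge N_k^*$, we have $\mathcal E\le\mathcal E^*$, so its conditions hold. Every client outside $\mathcal S$ has more than $2N_k^*$ sessions. The budget therefore forces $\sum_{k\notin\mathcal S}C_kN_k^*\le C/2$. By Equation (12),

$$\sum_{k\in\mathcal S}\frac{s_k^2}{\mu^2N_k^2}\ge\frac{(\mathcal E^*)^2}8.$$

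Multiplying by $1/512$ and by the probability $1/2$ completes the proof. $\blacksquare$

### F. Proofs of the Corollaries

**Corollary 1.** Divide the clients into two equal groups and give all members of a group the same loss. Consecutive sessions within a group then form one session of a two-client problem.

In case (i), sort the clients by phase and split the list in half. Sessions that open simultaneously cannot use each other's answers, because their lengths are positive. Each period can therefore be simulated by one session of each group.

In case (ii), use any fixed division. Sessions opening in the same interval $[j\Delta,(j+1)\Delta)$ cannot use each other's answers. They can be reordered into one session of each group.

In both cases each group has at most $N$ sessions. Apply Theorem 3 with two weights equal to $1/2$. Equation (7) holds, and $\mathcal E^2=\chi^2/(2\mu^2N^2)$. The mean squared error is at least $\mathcal E^2/1024$. $\blacksquare$

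**Corollary 2.** Put $b=\beta_k(\omega^*)-\omega^*$, $e=\hat\omega-\omega^*$, and $v=\beta_k(\hat\omega)-\beta_k(\omega^*)$. Optimality in Equation (1) and strong monotonicity give

$$\mu\|b\|^2\le\langle-\lambda D_k(\omega^*)b-g_k^*,b\rangle\le\chi_k\|b\|.$$

Thus $\|b\|\le\chi_k/\mu$. Comparing the two personalized optimality conditions gives

$$\mu\|v\|^2\le\lambda\langle D_k(\omega^*)b-D_k(\hat\omega)(b+v-e),v\rangle\le\lambda(\bar D+L_D\|b\|)\|e\|\|v\|,$$

where we used $D_k(\hat\omega)\succeq0$. The claim follows. $\blacksquare$

**Corollary 3.** Condition on the samples. Apply Equation (5) at $\omega=\omega^\circ$, taking $g_k$ to be the mean of client $k$'s sample subgradients. Independence gives

$$\mathbb E\|\bar g\|^2\le\frac{\sigma^2}{Mm},\qquad\mathbb EV\le\frac{\pi^2}M\Big(\chi^2+\frac{\sigma^2}m\Big).$$

Here $\tau=\pi$, $\Xi=J^2+\varrho$, and $4^{-2n}\le16\cdot2^{-N/2}$. Square Equation (5) and average over the samples. $\blacksquare$
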